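# Fully Decentralized Value Function Learning with Optimal Dependence on the Feature Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cassano, Yuan and Sayed proved that a network of agents can minimize an empirical projected Bellman error at a linear rate, with memory independent of the amount of data, if the step-sizes are small enough. This work determines how fast that rate can be. Let $N$ be the total number of samples, let $\kappa$ and $\bar\kappa$ be the average and per-sample condition numbers of the features, and let $\nu$ be a stability margin, which equals $1-\gamma$ for contractive data. Under the assumptions of their theorem and with the same order of memory, we give an algorithm that halves the error using $O(\sqrt\kappa/\nu)$ mixing steps and $O(N+\sqrt{N\bar\kappa}/\nu)$ sample accesses. In both bounds, the term that depends on conditioning is smaller by a factor $\sqrt\kappa$ than in the best general-purpose saddle-point rates. For contractive data without regularization, a second algorithm needs $O(N+\bar\kappa/\nu)$ accesses and the same order of mixing steps. We also prove lower bounds for linear-span methods. They show that the communication cost is optimal on every connected graph, and that the two algorithms together have the optimal dependence on conditioning in sample accesses for contractive data.

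## I. Introduction

Policy evaluation asks for the expected discounted return of a fixed policy in a Markov decision process. With linear function approximation and a finite batch of data, it is usually posed as the minimization of an empirical projected Bellman error. We study this problem when the data are spread over agents that communicate only with their neighbors.

Two scenarios are covered, both taken from Cassano, Yuan and Sayed [1]. In one, the agents explore separate copies of an environment under different behavior policies, so that no local data set need determine the solution. In the other, they share the state and receive private rewards. The main theorem of [1] states that Fast Diffusion for Policy Evaluation (FDPE) converges linearly in both scenarios while storing a constant number of vectors. It requires sufficiently small step-sizes with a sufficiently large dual-to-primal ratio, and it does not address the best attainable rate.

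### A. Related Work

Du et al. [2] applied variance reduction to the saddle-point form of the problem, and Wai et al. [3] gave a multi-agent method whose memory grows with the data. For a single agent with balanced on-policy data, TD-SVRG [4] needs $O(N+\bar\kappa/(1-\gamma))$ samples per constant-factor reduction of the error. Li, Lan and Pananjady [5] proved an $\Omega(1/(1-\gamma))$ iteration bound and nearly attained it for well-conditioned features.

A second line of work treats general operators. Decentralized finite-sum methods for strongly monotone problems appear in [6], [7], and Chen et al. [8] obtained near-optimal bounds in terms of global smoothness. Linear rates without strong monotonicity are given in [9] for deterministic bilinearly coupled problems and in [10] for stochastic sharp problems. All these rates are governed by the condition number of the operator, or of the coupling matrix. In policy evaluation this number can be as large as $\kappa/\nu$. The accompanying lower bounds concern arbitrary operators, so they do not exclude a faster method that uses the factored form of the samples.

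For contractive data, one can also run least-squares policy evaluation [11] with an accelerated inner solver. This gives a $\sqrt\kappa$ dependence up to logarithms. However, it makes at least of order $1/(1-\gamma)$ full passes, and it can diverge on general off-policy data.

Several of our tools are borrowed. Scaled augmented systems for least squares go back to Björck [12]. Our outer iteration is a mini-batch variant of the variance-reduced extragradient method [13], restarted as in [10]. Random batch sizes appear in [8], and Chebyshev gossip in [14]. Our second algorithm combines mini-batch heavy-ball steps (see [15]) with the epoch argument of [4]. The lower bounds use the splitting of a chain between distant agents [14], [16] and the random hiding of its links [17].

### B. Contribution

The contribution has two parts. First, we rewrite the problem as a monotone linear system with condition number $O(\sqrt\kappa/\nu)$. The system has unknowns attached to every sample, but each agent can represent them exactly by a constant number of feature-sized vectors. The resulting algorithm covers every problem in the main theorem of [1], including off-policy data, eligibility traces and regularization.

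Second, we construct data on which the costs of feature conditioning and of discounting multiply. This gives the matching lower bounds.

The table lists the order of the cost per constant-factor reduction of the error, without regularization and in the worst case over data with given $(N,\kappa,\bar\kappa,\nu)$. Its first row grants the general-purpose methods their best rates even where their hypotheses fail.

| Method | Data | Mixing steps | Sample accesses |
|---|---|---|---|
| General-purpose rates [6]–[10] | see above | $\kappa/\nu$ | $N+\sqrt{N\kappa\bar\kappa}/\nu$ |
| TD-SVRG [4] | on-policy | single agent | $N+\bar\kappa/\nu$ |
| Theorem 1 | general | $\sqrt\kappa/\nu$ | $N+\sqrt{N\bar\kappa}/\nu$ |
| Theorem 2 | contractive | $\sqrt\kappa/\nu$ | $N+\bar\kappa/\nu$ |
| Theorem 3 (lower bound) | contractive | $\sqrt\kappa/\nu$ | $\sqrt{\bar\kappa\min\{N,\bar\kappa\}}/\nu$, plus $N$ once |

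Our algorithms differ from FDPE. They sample with replacement and use bounds on the problem constants. We have not optimized numerical constants.

### C. Notation and Paper Outline

We write $\|x\|_C^2=x^TCx$, use $\preceq$ for the semidefinite order, and use $\mathrm{col}\{\cdot\}$ for vertical stacking. Matrix norms are spectral. The symbol $O(\cdot)$ hides only universal constants.

Section II states the problem. Section III derives the algorithms and their rates, Section IV covers multi-agent reinforcement learning, and Section V proves the lower bounds.

## II. Problem Setting

### A. Optimization Problem

There are $K$ agents with $n$ samples each, and $N=Kn$. Sample $l$ of agent $k$ consists of vectors $x_{k,l},y_{k,l}\in\mathbb R^M$ and a scalar $r_{k,l}$. For a one-step transition with features $x$, next features $x'$ and discount $\gamma$, we have $y=x-\gamma x'$. With importance weights and traces, $y$ and $r$ are the weighted sums of features and rewards in [1, Lemma 4]. We allow arbitrary triples. Define

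$$
A=\frac1N\sum_{k,l}x_{k,l}y_{k,l}^T,\quad b=\frac1N\sum_{k,l}x_{k,l}r_{k,l},\quad C=\frac1N\sum_{k,l}x_{k,l}x_{k,l}^T,\quad D=\frac1N\sum_{k,l}y_{k,l}y_{k,l}^T .
$$

Let $U$ be the average of matrices $U_{k,l}\succeq0$, such as $I$ or $x_{k,l}x_{k,l}^T$. The agent weights $\tau_k$ of [1] are absorbed by multiplying each triple by $\sqrt{K\tau_k}$ and each $U_{k,l}$ by $K\tau_k$. Given $\eta\ge0$ and a prior $\theta_p$, the problem is

$$
\min_\theta\ \frac12\|A\theta-b\|_{C^{-1}}^2+\frac\eta2\|\theta-\theta_p\|_U^2. \tag{1}
$$

**Assumption 1.** $C$ is positive definite and $A$ is invertible.

This is Assumption 4 of [1]. It makes the Hessian $Q=A^TC^{-1}A+\eta U$ positive definite. The saddle point $(\theta^o,\omega^o)$ computed by FDPE is the unique solution of

$$
A\theta+C\omega=b,\qquad \eta U(\theta-\theta_p)=A^T\omega, \tag{2}
$$

and $\theta^o$ minimizes (1).

Let $X_k$, $Y_k$ and $r_k$ have rows $x_{k,l}^T/\sqrt n$, $y_{k,l}^T/\sqrt n$ and $r_{k,l}/\sqrt n$. Let $Z_k=\sqrt{\eta/n}\,\mathrm{col}\{U_{k,l}^{1/2}\}_{l=1}^n$. Put $X=K^{-1/2}\mathrm{col}\{X_k\}$, and define $Y$, $Z$ and $r$ in the same way. Then

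$$
X^TX=C,\quad X^TY=A,\quad Y^TY=D,\quad Z^TZ=\eta U,\quad X^Tr=b.
$$

### B. Condition Numbers

Fix constants $0<\alpha\le\ell\le R\le\sqrt N\ell$ and $0<\nu\le1$ such that

$$
\alpha^2I\preceq C\preceq\ell^2I,\qquad D+\eta U\preceq\ell^2I, \tag{3}
$$

$$
x_{k,l}x_{k,l}^T\preceq R^2I,\qquad y_{k,l}y_{k,l}^T+\eta U_{k,l}\preceq R^2I, \tag{4}
$$

$$
Q\succeq\nu^2\alpha^2I,\qquad Q\succeq\nu^2D. \tag{5}
$$

Such constants always exist under Assumption 1. In particular, the smallest admissible $\ell$ and $R$ satisfy $\ell\le R\le\sqrt N\ell$. We set

$$
\kappa=\ell^2/\alpha^2,\qquad\bar\kappa=R^2/\alpha^2,\qquad\sigma=\nu\alpha .
$$

**Remark 1.** Let $\eta=0$. Condition (5) holds if $Q\succeq\nu^2C$ and $Q\succeq\nu^2D$, and these two inequalities are invariant under a change of feature basis. The condition number of $A$ is at most $\kappa/\nu$. This value is attained, for example, when $C=\mathrm{diag}(\ell^2,\alpha^2)$ and $y=\mathrm{diag}(1,\nu)x$ for every sample.

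We call the data *$\gamma$-contractive*, for $0\le\gamma<1$, if $\|(X-Y)\theta\|\le\gamma\|X\theta\|$ for all $\theta$. One-step on-policy data have this property if each trajectory ends at its initial state or at a terminal state with zero features.

**Lemma 1.** For $\gamma$-contractive data, (5) holds with $\nu=1-\gamma$. Moreover, $D\preceq4C$ and

$$
\theta^TA\theta\ge(1-\gamma)\|\theta\|_C^2,\qquad 2\theta^TA\theta\ge\|\theta\|_D^2+(1-\gamma^2)\|\theta\|_C^2. \tag{6}
$$

*Proof.* The triangle inequality gives $D\preceq4C$. The two bounds in (6) follow from

$$
\theta^TA\theta=\|X\theta\|^2-\langle X\theta,(X-Y)\theta\rangle=\tfrac12\big(\|X\theta\|^2+\|Y\theta\|^2-\|(X-Y)\theta\|^2\big).
$$

The second bound implies $\theta^TA\theta\ge\sqrt{1-\gamma^2}\,\|\theta\|_C\|\theta\|_D$. Since $\theta^TA\theta\le\|\theta\|_C\|\theta\|_Q$, we obtain $\|\theta\|_Q\ge(1-\gamma)\max\{\|\theta\|_C,\|\theta\|_D\}$. ∎

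For contractive data with $\eta=0$, we may therefore take $\kappa$ within a factor of four of the condition number of $C$.

## III. Distributed Policy Evaluation

### A. Distributed Setting

The agents form a connected undirected graph of diameter $\Delta$. In one *round*, each agent sends $O(M)$ numbers to its neighbors. Let $J=\mathbf 1\mathbf 1^T/K$. A *mixing step* multiplies a collection of local vectors by a fixed matrix $P$ with

$$
P=P^T,\qquad P\mathbf 1=\mathbf 1,\qquad\|P-J\|\le\frac1{2\sqrt K}. \tag{7}
$$

**Remark 2.** Let $L$ be a symmetric doubly stochastic combination matrix as in [1], and let $\chi=1/(1-\|L-J\|)$. A Chebyshev polynomial in $L$ satisfies (7) and costs $O(\sqrt\chi\log(2K))$ rounds. Alternatively, passing partial sums up and down a fixed breadth-first spanning tree gives $P=J$ in at most $2\Delta$ rounds.

An *access* reads one sample. A *mini-batch of mean size $m>0$* is a list $\mathcal J$ formed by drawing $\lceil m\rceil$ local indices uniformly with replacement, and keeping each independently with probability $m/\lceil m\rceil$. For any vectors $a_l$ and any inner-product norm, $m^{-1}\sum_{l\in\mathcal J}a_l$ is unbiased for their average, and

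$$
\mathbb E\Big\|\frac1m\sum_{l\in\mathcal J}a_l-\frac1n\sum_{l=1}^na_l\Big\|^2\le\frac1{mn}\sum_{l=1}^n\|a_l\|^2. \tag{8}
$$

All mini-batches are independent, so the agents do not synchronize their sampling.

### B. Algorithm Derivation

The matrices $A$ and $C$ in (2) are products of two data matrices. We seek a system in which the data matrices appear one at a time. With $\Pi=XC^{-1}X^T$,

$$
\|A\theta-b\|_{C^{-1}}^2=\|\Pi(Y\theta-r)\|^2=\min_{u:\,X^Tu=0}\|Y\theta-r+\alpha u\|^2 .
$$

Problem (1) is thus a constrained least-squares problem in $(\theta,u)$. We introduce a multiplier $v$ and scaled residuals $e=(Y\theta-r+\alpha u)/\sigma$ and $f=Z(\theta-\theta_p)/\sigma$.

To distribute the optimality conditions, give agent $k$ the variables

$$
z_k=(\theta_k,v_k)\in\mathbb R^{2M},\qquad q_k=(e_k,f_k,u_k)\in\mathbb R^n\times\mathbb R^{nM}\times\mathbb R^n,\qquad\lambda_k\in\mathbb R^{2M},
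$$

and define

$$
B_k(\theta,v)=(Y_k\theta,\ Z_k\theta,\ -X_kv),\quad \Sigma(e,f,u)=(\sigma e-\alpha u,\ \sigma f,\ \alpha e),\quad d_k=(r_k,\ Z_k\theta_p,\ 0).
$$

Bold letters denote collections over the agents, with the norm $\|\mathbf z\|^2=K^{-1}\sum_k\|z_k\|^2$. Let $\mathcal B=\mathrm{diag}\{B_k\}$ and $W=I-P$. On the space of $\zeta=(\mathbf z,\mathbf q,\boldsymbol\lambda)$ with $\sum_k\lambda_k=0$, consider the affine map

$$
F(\zeta)=\big(P\mathcal B^T\mathbf q+\ell W\boldsymbol\lambda,\quad\Sigma\mathbf q-\mathcal BP\mathbf z+\mathbf d,\quad-\ell W\mathbf z\big). \tag{9}
$$

We will solve $F(\zeta)=0$.

The vectors $q_k$ are too long to store. Let $H_k=[X_k\ Y_k\ r_k]$. Agent $k$ instead stores coefficients $\check e_k,\check u_k\in\mathbb R^{2M+1}$ and $\check f_k\in\mathbb R^M$ such that

$$
e_k=H_k\check e_k,\qquad f_k=Z_k\check f_k,\qquad u_k=H_k\check u_k. \tag{10}
$$

Linear combinations preserve this form, and so does the middle block of $F$. Indeed, if $(\hat\theta_k,\hat v_k)=(P\mathbf z)_k$, that block has coefficients

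$$
\big(\sigma\check e_k-\alpha\check u_k+\mathrm{col}\{0,-\hat\theta_k,1\},\quad\sigma\check f_k-\hat\theta_k+\theta_p,\quad\alpha\check e_k+\mathrm{col}\{\hat v_k,0,0\}\big). \tag{11}
$$

It is therefore evaluated exactly without reading any sample. The data enter only through $B_k^Tq_k=n^{-1}\sum_l\beta_{k,l}(q_k)$, where $h_{k,l}=\mathrm{col}\{x_{k,l},y_{k,l},r_{k,l}\}$ and

$$
\beta_{k,l}(q_k)=\big(y_{k,l}h_{k,l}^T\check e_k+\eta U_{k,l}\check f_k,\quad-x_{k,l}h_{k,l}^T\check u_k\big). \tag{12}
$$

For either choice of $U_{k,l}$ mentioned above, (12) costs $O(M)$ operations.

Let $w$ be a reference point with middle block $\mathbf q^w$. The estimate $\widehat F_w(\zeta)$ is obtained from (9) by replacing $B_k^Tq_k$ with

$$
B_k^Tq_k^w+\frac1m\sum_{l\in\mathcal J_k}\beta_{k,l}(q_k-q_k^w), \tag{13}
$$

using fresh mini-batches. Each evaluation takes one mixing step.

> **Algorithm 1.** Start from $\zeta^0=0$. Stage $s=0,1,\dots$ proceeds as follows.
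>
> 1. Set $\zeta_0=w=\zeta^s$.
> 2. Repeat for $E$ epochs:
>    - Each agent computes $B_k^Tq_k^w$ in one pass over its data.
>    - For $i=0,\dots,T-1$, set
>      $$\psi_i=(1-\tfrac1T)\zeta_i+\tfrac1Tw,\qquad\phi_i=\psi_i-\mu\widehat F_w(\psi_i),\qquad\zeta_{i+1}=\psi_i-\mu\widehat F_w(\phi_i).$$
>    - Set $w\leftarrow T^{-1}\sum_{i=0}^{T-1}\zeta_i$, and then $\zeta_0\leftarrow\zeta_T$.
> 3. Let $\zeta^{s+1}$ be the average of the $ET$ points $\phi_i$. Agent $k$ reads $\theta_k^{s+1}$ and $\omega_k^{s+1}=\nu v_k^{s+1}$ from it.

The parameters are

$$
\mu=\frac1{10\ell},\quad T_0=\frac{2700\sqrt\kappa}\nu,\quad T=\Big\lceil\min\Big\{T_0,\sqrt{N\kappa/\bar\kappa}\Big\}\Big\rceil,\quad E=\Big\lceil\frac{T_0}T\Big\rceil,\quad m=\frac{T\bar\kappa}{10K\kappa}. \tag{14}
$$

**Theorem 1.** Under Assumption 1, for every $\eta\ge0$ and every $P$ satisfying (7), Algorithm 1 satisfies

$$
\frac1K\sum_{k=1}^K\mathbb E\big(\|\theta_k^s-\theta^o\|^2+\|\omega_k^s-\omega^o\|^2\big)\le4^{-s}\,\frac{900}{\sigma^2}\big(\|r\|^2+\eta\|\theta_p\|_U^2\big). \tag{15}
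$$

Each stage uses $O(\sqrt\kappa/\nu)$ mixing steps and an expected $O(N+\sqrt{N\bar\kappa}/\nu)$ accesses, shared equally among the agents. Each agent needs $O(M)$ numbers of working memory.

*Proof.* Write $F(\zeta)=\mathcal G\zeta+(0,\mathbf d,0)$. The main step is to bound the condition number of $\mathcal G$.

**Lemma 2.** For every $\zeta$,

$$
\langle\zeta,\mathcal G\zeta\rangle\ge0,\qquad\frac\sigma{30}\|\zeta\|\le\|\mathcal G\zeta\|\le5\ell\|\zeta\|.
$$

The unique zero $\zeta^o$ of $F$ has $\theta_k=\theta^o$ and $\nu v_k=\omega^o$ for all $k$.

*Proof.* See Appendix A. ∎

Next we bound the noise. Let $(e_l,f_l,u_l)$ be the part of $q_k$ that belongs to sample $l$. Then (12) equals

$$
\sqrt n\,\big(y_{k,l}e_l+\sqrt\eta\,U_{k,l}^{1/2}f_l,\ -x_{k,l}u_l\big).
$$

By (4), $n^{-1}\sum_l\|\beta_{k,l}(q_k)\|^2\le R^2\|q_k\|^2$. By (8), the error $\varepsilon_k$ of (13) therefore satisfies $\mathbb E\|\varepsilon_k\|^2\le R^2\|q_k-q_k^w\|^2/m$.

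These errors are independent and centered. Also, $P^2=J+(P-J)^2$ has diagonal entries at most $5/(4K)$. Hence $\widehat F_w$ is unbiased and

$$
\mu^2\,\mathbb E\|\widehat F_w(\zeta)-F(\zeta)\|^2=\frac{\mu^2}K\sum_k(P^2)_{kk}\,\mathbb E\|\varepsilon_k\|^2\le\frac{5\mu^2R^2}{4Km}\|\zeta-w\|^2=\frac{\|\zeta-w\|^2}{8T}. \tag{16}
$$

**Lemma 3.** If $\langle\zeta,\mathcal G\zeta\rangle\ge0$ for all $\zeta$, $\mu\|\mathcal G\|\le1/2$, and the unbiased estimates satisfy (16), then

$$
\mathbb E\big[\|\mathcal G(\zeta^{s+1}-\zeta^o)\|^2\,\big|\,\zeta^s\big]\le\Big(\frac9{2\mu ET}\Big)^2\|\zeta^s-\zeta^o\|^2 .
$$

*Proof.* See Appendix B. ∎

By (14), $\mu ET\ge270/\sigma$. Lemmas 2 and 3 then give

$$
\mathbb E\|\zeta^{s+1}-\zeta^o\|^2\le\tfrac14\,\mathbb E\|\zeta^s-\zeta^o\|^2 .
$$

Lemma 2 also gives $\|\zeta^o\|\le30\|\mathbf d\|/\sigma$, where $\|\mathbf d\|^2=\|r\|^2+\eta\|\theta_p\|_U^2$. Since $\nu\le1$, (15) follows.

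A stage takes $2ET\le6T_0$ mixing steps and an expected $EN+2KmET$ accesses. Because $N\kappa/\bar\kappa\ge1$, we have $T\le2\sqrt{N\kappa/\bar\kappa}$. From (14),

$$
E\le1+T_0\sqrt{\bar\kappa/(N\kappa)},\qquad Km\le\tfrac15\sqrt{N\bar\kappa/\kappa}.
$$

These inequalities give the stated access count. The memory bound follows from (10)–(12), with the averages kept as running sums. ∎

Multiplying (15) by $3^s$ and summing shows that the squared errors are $o(3^{-s})$ almost surely. If exact local sums replace (13), then (15) holds deterministically with the same number of mixing steps. This gives the corresponding improvement of the full-gradient result [1, Theorem 1].

### C. Contractive Data

Suppose now that the data are $\gamma$-contractive and $\eta=0$, so that $\omega^o=0$. When $\bar\kappa<N$, the access count can be reduced further.

In this subsection we use exact averaging, $P=J$, so all agents hold the same iterates. Let $\widehat A$ and $\widehat C$ denote network averages of fresh mini-batch estimates of $A$ and $C$. Their total mean batch sizes $Km$ are $\bar\kappa$ and $20\bar\kappa/\sqrt\kappa$, respectively. Only their products with vectors are computed, at one mixing step each. Set

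$$
\rho=1-\frac1{2\sqrt\kappa},\qquad T_1=\lceil4\sqrt\kappa\rceil,\qquad\mu=2^{-10},\qquad T_2=\Big\lceil\frac{12}{\mu(1-\gamma)}\Big\rceil .
$$

> **Algorithm 2.** Start from $\theta^0=0$. Stage $s=0,1,\dots$ proceeds as follows.
>
> 1. Set $\theta_0=\theta^s$ and compute $A\theta_0-b$.
> 2. For $i=0,\dots,T_2-1$:
>    - Set $g=A\theta_0-b+\widehat A(\theta_i-\theta_0)$ and $w_{-1}=w_0=0$.
>    - For $j=0,\dots,T_1-1$, set $w_{j+1}=w_j+\rho^2(w_j-w_{j-1})-\ell^{-2}(\widehat Cw_j-g)$.
>    - Set $\theta_{i+1}=\theta_i-\mu w_{T_1}$.
> 3. Set $\theta^{s+1}=T_2^{-1}\sum_{i=0}^{T_2-1}\theta_i$.

**Theorem 2.** Under Assumption 1, for $\gamma$-contractive data and $\eta=0$,

$$
\mathbb E\|\theta^s-\theta^o\|^2\le4^{-s}\frac\kappa{1-\gamma}\|\theta^o\|^2 .
$$

Each stage uses $O(\sqrt\kappa/(1-\gamma))$ mixing steps and an expected $O(N+\bar\kappa/(1-\gamma))$ accesses. Each agent needs $O(M)$ numbers of working memory.

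*Proof.* The inner loop inverts $C$ only to constant accuracy. This suffices because its mean is a fixed symmetric operator, which we can use to define the norm.

**Lemma 4.** There is a symmetric matrix $\widetilde C$, independent of $g$, with $0\prec\widetilde C\preceq\frac32C$ and

$$
\mathbb E[w_{T_1}\mid g]=\widetilde C^{-1}g,\qquad\mathbb E\big[\|w_{T_1}\|_{\widetilde C}^2\mid g\big]\le32\|g\|_{C^{-1}}^2 .
$$

*Proof.* See Appendix C. ∎

Let $\tilde\theta=\theta-\theta^o$ and $V(\theta)=\tilde\theta^TA\tilde\theta$. By (6), $V$ is convex and $\|\tilde\theta\|_D^2\le2V(\theta)$. Conditionally on the past, $\mathbb Eg=A\tilde\theta_i$. Using (8), $\|x_{k,l}\|_{C^{-1}}^2\le\bar\kappa$ and $A^TC^{-1}A=Y^T\Pi Y\preceq D$, we get

$$
\mathbb E\|g\|_{C^{-1}}^2\le\|\tilde\theta_i\|_D^2+\|\theta_i-\theta_0\|_D^2\le6V(\theta_i)+4V(\theta_0).
$$

Lemma 4 now yields

$$
\begin{aligned}
\mathbb E\|\tilde\theta_{i+1}\|_{\widetilde C}^2&\le\|\tilde\theta_i\|_{\widetilde C}^2-2\mu V(\theta_i)+\mu^2\big(192V(\theta_i)+128V(\theta_0)\big)\\
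&\le\|\tilde\theta_i\|_{\widetilde C}^2-\mu V(\theta_i)+\tfrac\mu8V(\theta_0).
\end{aligned}
$$

By (6), $\|\tilde\theta_0\|_{\widetilde C}^2\le3V(\theta_0)/(2(1-\gamma))$. Summing over $i$ and using convexity gives

$$
\mathbb E[V(\theta^{s+1})\mid\theta^s]\le\Big(\frac18+\frac3{2\mu T_2(1-\gamma)}\Big)V(\theta^s)\le\frac14V(\theta^s).
$$

The error bound follows from $(1-\gamma)\alpha^2\|\tilde\theta\|^2\le V(\theta)\le\ell^2\|\tilde\theta\|^2$. A stage uses $1+T_2(1+T_1)$ mixing steps and an expected $N+T_2(\bar\kappa+20T_1\bar\kappa/\sqrt\kappa)$ accesses, and it stores a constant number of vectors. ∎

## IV. Multi-Agent Reinforcement Learning

In the second scenario the state is global, and the team reward is the average of the private rewards. Thus $x_{k,l}=x_l$ and $y_{k,l}=y_l$ for all $k$, while $r_{k,l}$ is known only to agent $k$. The team's empirical problem is exactly (1), so Theorems 1 and 2 apply unchanged. Under Algorithm 1, each agent makes an expected $O(n+\sqrt{n\bar\kappa/K}/\nu)$ accesses per stage.

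The lower bounds below use different features at different agents, so they concern the first scenario only.

## V. Lower Bounds

We take $\eta=0$ and use a linear-span model, as in [5], [6], [14].

**Definition 1.** In a *span method*, agent $k$ holds a subspace $\mathcal V_k\subseteq\mathbb R^M$, initially $\{0\}$, and outputs some $\theta_k\in\mathcal V_k$.

- An access by agent $k$ to a local sample $(x,y,r)$ is *informative* if $r\ne0$, or if $x$ or $y$ is not orthogonal to $\mathcal V_k$. It then reveals the sample and adds $x$ and $y$ to $\mathcal V_k$. Any other access returns zero.
- A round adds to each $\mathcal V_k$ the subspaces of the neighbors of $k$.
- Accesses may be chosen randomly and adaptively, using everything revealed so far.

This class contains TD, GTD2 and FDPE started from zero, as well as Algorithms 1 and 2. Write $\mathrm{err}=K^{-1}\sum_k\mathbb E\|\theta_k-\theta^o\|^2/\|\theta^o\|^2$.

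**Theorem 3.** Fix $\gamma\in[1/2,1)$, a connected graph, a local sample size $n$ and a span method. Each statement below holds for some $\gamma$-contractive data set that satisfies Assumption 1 and has the given value of $\kappa$ or $\bar\kappa$.

(a) Let $K\ge2$ and $\kappa\ge16$. After $t\le\Delta(n-1)$ rounds and any number of accesses,

$$
\mathrm{err}\ge\frac18\exp\Big(-\frac{16(1-\gamma)t}{\Delta\sqrt\kappa}\Big).
$$

(b) Let $M=\min\{N,\lfloor\bar\kappa/16\rfloor\}\ge4$. After $t\le M^2/32$ accesses in total and any number of rounds,

$$
\mathrm{err}\ge\frac14\exp\Big(-\frac{128(1-\gamma)t}{\sqrt{M\bar\kappa}}\Big).
$$

(c) For $N$ and $\bar\kappa$ as in (b), $\mathrm{err}\ge1/2$ after at most $N/2$ accesses.

*Proof.* Let $\delta_1,\dots,\delta_M$ be the standard basis, let $\delta_0=0$, and put $\mathcal E_j=\mathrm{span}\{\delta_1,\dots,\delta_j\}$. For $a\in[0,1)$, the sample of *level* $j$ is a transition with

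$$
x_j=\delta_j-a\delta_{j-1},\qquad x_j'=\delta_{j-1}-a\delta_j,\qquad y_j=x_j-\gamma x_j'=(1+\gamma a)\delta_j-(a+\gamma)\delta_{j-1}.
$$

Its reward is $r_1=1$ for $j=1$ and $r_j=0$ otherwise. The data set contains $c$ copies of each level, and the remaining slots hold zero samples.

Writing $\theta(j)=\delta_j^T\theta$, we have

$$
(x_j^T\theta)^2-(x_j'^T\theta)^2=(1-a^2)\big(\theta(j)^2-\theta(j-1)^2\big).
$$

The sum over $j$ is nonnegative, so the data are $\gamma$-contractive. The matrices with rows $x_j^T$ and $y_j^T$ are invertible and bidiagonal. Both have norm at most $4$, and the first has smallest singular value at least $1-a$. Hence Assumption 1 holds, and (3)–(4) hold with

$$
\ell^2=16c/N,\qquad R^2=8,\qquad\text{any }\alpha^2\le c(1-a)^2/N. \tag{17}
$$

The solution satisfies $y_j^T\theta^o=r_j$ for every $j$. Therefore

$$
\theta^o(j)=\frac{\varrho^{\,j-1}}{1+\gamma a},\qquad\varrho=\frac{a+\gamma}{1+\gamma a}\in[\tfrac12,1),\qquad\ln\frac1\varrho\le\frac{1-\varrho}\varrho\le2(1-a)(1-\gamma). \tag{18}
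$$

If $\theta\in\mathcal E_j$ and $j\le M/2$, then

$$
\frac{\|\theta-\theta^o\|^2}{\|\theta^o\|^2}\ge\frac{\varrho^{2j}-\varrho^{2M}}{1-\varrho^{2M}}\ge\frac{\varrho^{2j}}{1+\varrho^M}\ge\frac{\varrho^{2j}}2. \tag{19}
$$

Say that a level is *reached* at its first informative access. A sample of level greater than $j$ has zero reward and is orthogonal to $\mathcal E_{j-1}$. Thus the levels are reached in order, and all subspaces lie in $\mathcal E_{j-1}$ until level $j$ is reached.

*(a)* Take $M=2n$, $c=1$ and $1-a=4/\sqrt\kappa$. Then (17) allows $\ell^2/\alpha^2=\kappa$. Give the odd levels to one agent and the even levels to an agent at distance $\Delta$ from it.

Until level $j+1$ is reached, the holder of level $j$ is the only source of vectors outside $\mathcal E_{j-1}$. The other holder needs such a vector to reach level $j+1$, and delivering it takes at least $\Delta$ rounds. After $t$ rounds, all outputs therefore lie in $\mathcal E_j$ with $j=1+\lfloor t/\Delta\rfloor\le M/2$. Now apply (18) and (19).

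*(b)* Take $c=\lfloor N/M\rfloor$ and $1-a=4\sqrt{M/\bar\kappa}$. Since $c/N\ge1/(2M)$, (17) allows $\alpha^2=8/\bar\kappa$, so $R^2/\alpha^2=\bar\kappa$. Place the samples in the $N$ slots uniformly at random.

Let $j_0=\lfloor8t/M\rfloor+1\le M/2$. For $j\le j_0$, *phase* $j$ consists of the accesses after level $j-1$ is reached, up to and including the one that reaches level $j$. Phase 1 begins with the first access, and a phase that never ends has infinite length.

Condition on the randomness of the method and on the positions of the levels below $j$. This determines the earlier phases. It also determines the sequence of slots that phase $j$ accesses until it first meets a slot of level $j$. The $c$ slots of level $j$ are uniformly distributed among at least $N/2$ remaining slots, so any fixed slot has level $j$ with probability at most $2c/N\le2/M$. By a union bound, phase $j$ lasts more than $M/4$ accesses with conditional probability at least $1/2$.

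The number of such long phases therefore stochastically dominates a $\mathrm{Binomial}(j_0,1/2)$ variable. With probability at least $1/2$, reaching level $j_0$ takes more than $j_0M/8>t$ accesses. In that event, all outputs lie in $\mathcal E_{j_0-1}$. By (19), the error averaged over placements is at least $\frac14\varrho^{16t/M}$, so the same bound holds for some placement. Now apply (18).

*(c)* Use the data of (b), but keep the nonzero reward in only one copy of level 1. This divides $\theta^o$ by $c$. All subspaces remain zero until that copy is accessed, and $N/2$ accesses miss it with probability at least $1/2$. ∎

With tree averaging, Theorem 1 uses $O(\Delta\sqrt\kappa/\nu)$ rounds per stage. Taking $\gamma=1-\nu$ in part (a) shows that this rate is optimal among span methods, up to a universal constant in the exponent. This holds on every graph, for all $\kappa\ge16$ and $\nu\le1/2$, within the stated range of $t$.

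For contractive data, the better of Algorithms 1 and 2 attains that communication rate with

$$
O\Big(N+\frac{\sqrt{\bar\kappa\min\{N,\bar\kappa\}}}{1-\gamma}\Big)
$$

accesses per stage. Part (b) matches the second term, and part (c) shows that the first must be paid at least once.

The hard data are batches of transitions, so we claim no lower bound for the narrower class of stationary on-policy trajectories. The optimal access count for non-contractive data with $\bar\kappa\ll N$ also remains open.

## Appendix A: Proof of Lemma 2

The off-diagonal terms in (9) are skew-symmetric, as is the part of $\Sigma$ that involves $\alpha$. Hence $\langle\zeta,\mathcal G\zeta\rangle=\sigma(\|\mathbf e\|^2+\|\mathbf f\|^2)\ge0$.

By (3), $K^{-1}\sum_kB_k^TB_k=\mathrm{diag}(D+\eta U,C)\preceq\ell^2I$. Thus $\|\mathcal BJ\|\le\ell$ and $\|\mathcal B\|\le\sqrt K\ell$. With (7), this gives

$$
\|\mathcal B(P-J)\|\le\ell/2,\qquad\|\mathcal BP\|\le3\ell/2. \tag{20}
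$$

The matrix $W$ annihilates $\mathbf 1$, and its eigenvalues on $\mathbf 1^\perp$ lie in $[1/2,3/2]$. Also, $\|\Sigma\|\le\sigma+\alpha\le2\ell$. Therefore $\|\mathcal G\|\le\frac32\ell+\frac32\ell+2\ell=5\ell$.

*The system at consensus.* Consider first the equations

$$
\begin{gathered}
Y^Te+Z^Tf=g_\theta,\qquad-X^Tu=g_v,\\
\sigma e-\alpha u-Y\theta=g_e,\qquad\sigma f-Z\theta=g_f,\qquad\alpha e+Xv=g_u.
\end{gathered} \tag{21}
$$

Let $g$ collect the five right-hand sides and let $\Gamma$ be the sum of their norms, so that $\Gamma\le\sqrt5\|g\|$. Put $\Pi_\perp=I-\Pi$. Since $\|XC^{-1}\|\le1/\alpha$, the second, fifth and third equations give

$$
\|\alpha\Pi u\|\le\|g_v\|,\qquad\sigma\Pi_\perp e=\nu\Pi_\perp g_u,\qquad\sigma\Pi e=\Pi Y\theta+\Pi g_e+\alpha\Pi u. \tag{22}
$$

Multiply the first equation of (21) by $\sigma\theta^T$. Using (22), the fourth equation, and $\|\theta\|_Q^2=\|\Pi Y\theta\|^2+\|Z\theta\|^2$, we obtain

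$$
\|\theta\|_Q^2=\sigma\theta^Tg_\theta-\langle\Pi Y\theta,g_e+\alpha\Pi u\rangle-\nu\langle Y\theta,\Pi_\perp g_u\rangle-\langle Z\theta,g_f\rangle .
$$

By (5), both $\sigma\|\theta\|$ and $\nu\|Y\theta\|$ are at most $\|\theta\|_Q$. It follows that $\|\theta\|_Q\le\Gamma$. Then (21) and (22) give

$$
\sigma\|\theta\|\le\Gamma,\qquad\sigma\|f\|\le2\Gamma,\qquad\sigma\|e\|\le2\Gamma,
$$

$$
\sigma\|u\|=\nu\|\sigma e-Y\theta-g_e\|\le4\Gamma,\qquad\sigma\|v\|\le\nu\|Xv\|\le\nu\|g_u\|+\sigma\|e\|\le3\Gamma .
$$

Consequently,

$$
\|(\theta,v,e,f,u)\|\le\sqrt{34}\,\Gamma/\sigma\le14\|g\|/\sigma. \tag{23}
$$

*The network system.* Let $\mathcal G\zeta=(\mathbf g_1,\mathbf g_2,\mathbf g_3)$ and $\mathbf z_\perp=(I-J)\mathbf z$. The third block gives $\|\mathbf z_\perp\|\le2\|\mathbf g_3\|/\ell$. By (20), $\|\mathcal BP\mathbf z_\perp\|\le\|\mathbf g_3\|$. Averaging the first block and rearranging the second, we get

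$$
J\mathcal B^T\mathbf q=J\mathbf g_1,\qquad\Sigma\mathbf q-\mathcal BJ\mathbf z=\mathbf g_2+\mathcal BP\mathbf z_\perp .
$$

This is (21), with $(\theta,v)$ the average of the $z_k$, with $e=K^{-1/2}\mathrm{col}\{e_k\}$, and likewise for $f$ and $u$. Its right-hand side has norm at most $\sqrt2\|\mathcal G\zeta\|$. By (23),

$$
\|(J\mathbf z,\mathbf q)\|\le14\sqrt2\,\|\mathcal G\zeta\|/\sigma .
$$

The rest of the first block reads $\ell W\boldsymbol\lambda=(I-J)\mathbf g_1-(P-J)\mathcal B^T\mathbf q$. Hence $\|\boldsymbol\lambda\|\le2\|\mathbf g_1\|/\ell+\|\mathbf q\|$. Combining these bounds,

$$
\|\zeta\|\le\sqrt2\,\|(J\mathbf z,\mathbf q)\|+\frac2\ell\|\mathcal G\zeta\|\le\frac{30}\sigma\|\mathcal G\zeta\|.
$$

*The zero of $F$.* The map $\mathcal G$ sends the space $\{\sum_k\lambda_k=0\}$ into itself and is injective, so $F$ has a unique zero there. At this zero $\mathbf z_\perp=0$, and (21) holds with $g_e=-r$, $g_f=-Z\theta_p$ and the other right-hand sides equal to zero.

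Put $\omega=\nu v$. The fifth equation gives $\sigma e=-X\omega$. Multiplying the third by $X^T$ and using the second gives $A\theta+C\omega=b$. The first and fourth give $A^T\omega=\eta U(\theta-\theta_p)$. These are the equations (2). ∎

## Appendix B: Proof of Lemma 3

Translate so that $\zeta^o=0$, and put $\mathcal H=\mu\mathcal G$ and $p=1/T$. One iteration has the form

$$
\phi_i=(I-\mathcal H)\psi_i-\xi_i,\qquad\zeta_{i+1}=\psi_i-\mathcal H\phi_i-\xi_i'=(I-\mathcal H+\mathcal H^2)\psi_i+\mathcal H\xi_i-\xi_i',
$$

where $\xi_i$ and $\xi_i'$ are successive martingale differences. Condition on the start of the iteration, and let $a=\|\psi_i-w\|$ and $c=\|\mathcal H\psi_i\|$. By (16),

$$
\mathbb E\|\xi_i\|^2\le\frac p8a^2,\qquad\mathbb E\|\xi_i'\|^2\le\frac p8\,\mathbb E\|\phi_i-w\|^2\le\frac p8\Big(\frac{17}8a^2+2c^2\Big).
$$

With $\bar\phi=(I-\mathcal H)\psi_i$, direct expansion gives

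$$
\|(I-\mathcal H+\mathcal H^2)\psi_i\|^2=\|\psi_i\|^2-2\langle\bar\phi,\mathcal H\bar\phi\rangle-c^2+\|\mathcal H^2\psi_i\|^2\le\|\psi_i\|^2-\tfrac34c^2 .
$$

Adding the noise terms, we obtain

$$
\begin{aligned}
\mathbb E\|\zeta_{i+1}\|^2+\mathbb E\|\xi_i'\|^2&\le\|\psi_i\|^2+\tfrac9{16}pa^2-\big(\tfrac34-\tfrac p2\big)c^2\\
&\le\|\psi_i\|^2+pa^2\\
&\le(1-p)\|\zeta_i\|^2+p\|w\|^2.
\end{aligned} \tag{24}
$$

The last step uses $a=(1-p)\|\zeta_i-w\|$ and the identity

$$
\|\psi_i\|^2=(1-p)\|\zeta_i\|^2+p\|w\|^2-p(1-p)\|\zeta_i-w\|^2 .
$$

Let $w^+=p\sum_{i<T}\zeta_i$. Summing (24) over an epoch and using convexity gives

$$
\mathbb E\Big(\|\zeta_T\|^2+\|w^+\|^2+\sum_{i<T}\|\xi_i'\|^2\Big)\le\mathbb E\big(\|\zeta_0\|^2+\|w\|^2\big).
$$

Summing the updates themselves gives

$$
\zeta_T+w^+=\zeta_0+w-\sum_{i<T}(\mathcal H\phi_i+\xi_i').
$$

Both relations telescope over the epochs of a stage. Let $\zeta_{\rm end}$ and $w_{\rm end}$ be the final values, and let $\Xi$ be the sum of all the $\xi_i'$ in the stage. Martingale differences are orthogonal, so conditionally on $\zeta^s$,

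$$
\mathbb E\big(\|\zeta_{\rm end}\|^2+\|w_{\rm end}\|^2+\|\Xi\|^2\big)\le2\|\zeta^s\|^2,\qquad ET\,\mathcal H\zeta^{s+1}=2\zeta^s-(\zeta_{\rm end}+w_{\rm end}+\Xi).
$$

The root mean square of the last expression is at most $(2+\sqrt6)\|\zeta^s\|\le\frac92\|\zeta^s\|$. ∎

## Appendix C: Proof of Lemma 4

Condition on $g$, and write $\widehat Cw_j=Cw_j+\xi_j$. The $\xi_j$ are martingale differences. By (4) and (8),

$$
\mathbb E\|\xi_j\|^2\le\frac{R^2\sqrt\kappa}{20\bar\kappa}\,\mathbb E\|w_j\|_C^2=\frac{\ell^2}{20\sqrt\kappa}\,\mathbb E\|w_j\|_C^2. \tag{25}
$$

Fix an eigenvalue $c$ of $C$ and put $a=c/\ell^2\in[1/\kappa,1]$. Since $(1-\rho)^2\le a/4$ and $\rho\ge1/2$,

$$
4\rho^2-(1+\rho^2-a)^2=\big(a-(1-\rho)^2\big)\big((1+\rho)^2-a\big)\ge\tfrac{15}{16}a .
$$

There is therefore a real angle $\varphi$ with $2\rho\cos\varphi=1+\rho^2-a$ and $\sin^2\varphi\ge a/5$.

Along this eigenvector, the homogeneous recursion is $t_{j+1}=2\rho\cos\varphi\;t_j-\rho^2t_{j-1}$. Its solutions with $(t_{-1},t_0)=(1,1)$ and $(0,1)$ are, respectively,

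$$
p_j(c)=\rho^j\Big(\cos j\varphi+\frac{\cos\varphi-\rho}{\sin\varphi}\sin j\varphi\Big),\qquad s_j(c)=\rho^j\,\frac{\sin(j+1)\varphi}{\sin\varphi}.
$$

Because $\sin^2\varphi+(\cos\varphi-\rho)^2=a$, they satisfy

$$
|p_j(c)|\le\sqrt5\,\rho^j,\qquad c\,s_j(c)^2\le5\ell^2\rho^{2j}. \tag{26}
$$

Solving the inner recursion gives

$$
w_j=(I-p_j(C))C^{-1}g-\ell^{-2}\sum_{i<j}s_{j-1-i}(C)\,\xi_i .
$$

The terms of the sum are centered and orthogonal. Using (25), (26) and $\sum_{j\ge0}\rho^{2j}\le2\sqrt\kappa$, we obtain

$$
\mathbb E\|w_j\|_C^2\le(1+\sqrt5)^2\|g\|_{C^{-1}}^2+\frac12\max_{i<j}\mathbb E\|w_i\|_C^2 .
$$

By induction, $\mathbb E\|w_j\|_C^2\le21\|g\|_{C^{-1}}^2$ for every $j$.

Finally, $\|p_{T_1}(C)\|\le\sqrt5\,\exp(-2)<1/3$. The matrix $\widetilde C=C(I-p_{T_1}(C))^{-1}$ is therefore symmetric, satisfies $0\prec\widetilde C\preceq\frac32C$, and gives $\mathbb Ew_{T_1}=\widetilde C^{-1}g$. The second-moment bound follows from $\frac32\cdot21<32$. ∎

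## References

[1] L. Cassano, K. Yuan and A. H. Sayed, "Multi-agent fully decentralized value function learning with linear convergence rates," arXiv:1810.07792.

[2] S. S. Du, J. Chen, L. Li, L. Xiao and D. Zhou, "Stochastic variance reduction methods for policy evaluation," *ICML*, 2017.

[3] H.-T. Wai, Z. Yang, Z. Wang and M. Hong, "Multi-agent reinforcement learning via double averaging primal-dual optimization," *NeurIPS*, 2018.

[4] A. Mustafin, A. Olshevsky and I. Ch. Paschalidis, "Closing the gap between SVRG and TD-SVRG with gradient splitting," *TMLR*, 2024.

[5] T. Li, G. Lan and A. Pananjady, "Accelerated and instance-optimal policy evaluation with linear function approximation," arXiv:2112.13109.

[6] D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richtárik and A. Gasnikov, "Optimal algorithms for decentralized stochastic variational inequalities," *NeurIPS*, 2022.

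[7] L. Luo and H. Ye, "Decentralized stochastic variance reduced extragradient method," arXiv:2202.00509.

[8] H. Chen, K. Wei, H. Ye and L. Luo, "A near-optimal algorithm for decentralized convex-concave finite-sum minimax optimization," *NeurIPS*, 2025.

[9] D. Kovalev and E. Borodich, "On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms," arXiv:2411.14601.

[10] H. Lu and J. Yang, "Nearly optimal linear convergence of stochastic primal-dual methods for linear programming," arXiv:2111.05530.

[11] A. Nedić and D. P. Bertsekas, "Least squares policy evaluation algorithms with linear function approximation," *Discrete Event Dynamic Systems*, 2003.

[12] Å. Björck, "Iterative refinement of linear least squares solutions I," *BIT*, 1967.

[13] A. Alacaoglu and Y. Malitsky, "Stochastic variance reduction for variational inequality methods," *COLT*, 2022.

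[14] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[15] R. Bollapragada, T. Chen and R. Ward, "On the fast convergence of minibatch heavy ball momentum," arXiv:2206.07553.

[16] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.
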